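\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{mathrsfs}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\KK{\mathbb{K}}
\def\UU{\mathbb{U}}
\def\II{\mathbb{I}}
\def\BB{\mathbb{B}}
\def\tC{\mathscr{C}}
\def\tL{\mathscr{L}}
\def\tP{\mathscr{P}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}

\begin{document}
\title{Hidden Ornstein-Uhlenbeck Process and\\ Sequential Adaptive Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ergodic Ornstein-Uhlenbeck process is observed in white noise, and the
coefficients of the system depend on an unknown parameter. At a fixed time $T$
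the Kalman-Bucy filter can be estimated with mean square error of order
$T^{-1}$, and this order cannot be improved. We let the statistician estimate
the current value of the filter at a stopping time $\tau\geq T$ with mean delay
at most $H$. The order of the minimax risk is found for all $H$ between a
constant and $T$. With one unknown coefficient a bounded mean delay already
gives $T^{-2}$. For $H=T$ the order is $T^{-4}$, $T^{-19/5}$ or $T^{-14/5}$,
according to which coefficients are unknown. For a one-dimensional parameter
and moderate delays we also find the exact constant and an asymptotically
efficient sequential plan.
\end{abstract}

\section{Introduction}

Consider the pair of linear equations
\begin{align}
\label{1}
\dd X_t&=f(\vt)\,Y_t\,\dd t+\sigma\,\dd W_t, & X_0&=0,\qquad t\geq0,\\
\label{2}
\dd Y_t&=-a(\vt)\,Y_t\,\dd t+b(\vt)\,\dd V_t, & Y_0&\sim{\cal N}\left(0,\gamma_*(\vt)\right),
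\end{align}
in which $Y_0$ and the Wiener processes $W,V$ are independent. Only $X$ is
observed. The number $\sigma>0$ and the positive functions $f,a,b$ are given,
and $\vt\in\Theta\subset\mathbb{R}^d$, $d=1,2$, is unknown. Put
\begin{align*}
r=\left(a^2+\frac{f^2b^2}{\sigma^2}\right)^{1/2},\qquad B=\frac{r-a}{f},\qquad
\gamma_*=\frac{\sigma^2(r-a)}{f^2}.
\end{align*}
Our choice of $Y_0$ places the Riccati equation at its equilibrium. The
Kalman-Bucy filter $m(\vt,t)=\Ex_\vt(Y_t|X_s,s\leq t)$ is then given by
\cite{KB61}, \cite{LS01}
\begin{align}
\label{3}
\dd m(\vt,t)=-r(\vt)\,m(\vt,t)\,\dd t+B(\vt)\,\dd X_t,\qquad m(\vt,0)=0.
\end{align}

An adaptive filter is an estimator of the random variable $m(\vt,t)$.
Kutoyants \cite{Kut23a}, continuing \cite{Kut19}, constructed for $d=1$ an
adaptive filter whose mean square error at time $T$ is equivalent to
$S^\star(\vt)^2/T$, and gave a minimax lower bound with the same constant.
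Results of this kind for other partially observed systems can be found in
\cite{Kut23b}, \cite{Kut25}. For recent work on parameter estimation and on
the cumulative regret in such systems see \cite{GG26}, \cite{Ye26}. In these
works the time at which the error is measured is fixed in advance.

We ask whether the lower bound remains valid when this time may depend on the
observations. Suppose that an estimate of the current state is requested at
time $T$, and that the answer may be postponed. A {\it sequential plan}
$(\tau,\bar m)$ consists of a stopping time $\tau\geq T$ of the process $X$
and an estimator $\bar m$ based on $(X_s,s\leq\tau)$. For a compact
$\KK\subset\Theta$ we define
\begin{align*}
{\cal R}(T,H,\KK)=\inf\Bigl\{\sup_{\vt\in\KK}\Ex_\vt\bigl(\bar m-m(\vt,\tau)\bigr)^2:\
\sup_{\vt\in\KK}\Ex_\vt(\tau-T)\leq H\Bigr\}.
\end{align*}
For every plan
$\Ex_\vt(\bar m-Y_\tau)^2=\gamma_*(\vt)+\Ex_\vt(\bar m-m(\vt,\tau))^2$. Thus
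waiting is useless for an observer who knows $\vt$, and ${\cal R}$ measures
only the price of adaptation.

For the estimation of $\vt$ itself the answer is classical: in regular
problems a sequential plan is asymptotically no better than a fixed sample of
the same mean size \cite{W47}, \cite{IK74}. For the filter the answer is
different. Let $\hat\vt$ be an estimator, put $h=\vt-\hat\vt$, and denote
derivatives in $\vt$ by dots. In the expansion
\begin{align*}
m(\vt,t)-m(\hat\vt,t)=\dot m(\hat\vt,t)\,h+\tfrac12\,\ddot m(\hat\vt,t)\,h^2+\ldots
\end{align*}
the error $h$ is unknown, but its coefficients are observed, and they
oscillate around zero. One can wait until the first coefficient vanishes and
the next ones are small. We show that this is the best possible use of the
delay, and we calculate the gain.

As in \cite{Kut23a}, the letters {\bf F}, {\bf A}, {\bf B}, {\bf AB},
{\bf AF} indicate which of the coefficients $f,a,b$ are unknown. By Theorem
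\ref{T1} the risk ${\cal R}$ has the following order, where $H_0$ is a
constant.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
Case & $H_0\leq H\leq T$ & $H=H_0$ & $H=T$\\ \hline
{\bf F}, {\bf A} & $\max\left(T^{-2}H^{-4},\ T^{-8/3}H^{-4/3}\right)$ & $T^{-2}$ & $T^{-4}$\\
{\bf B} & $\max\left(T^{-2}H^{-3},\ T^{-13/5}H^{-6/5}\right)$ & $T^{-2}$ & $T^{-19/5}$\\
{\bf AB}, {\bf AF} & $\max\left(T^{-1}H^{-3},\ T^{-8/5}H^{-6/5}\right)$ & $T^{-1}$ & $T^{-14/5}$
\end{tabular}
\end{center}
The cases {\bf F} and {\bf B} define the same statistical experiment, but
their rates differ. The reason is that the curve $(r(\vt),B(\vt))$ is a
straight line in case {\bf B} and has nonzero curvature in case {\bf F}.
Theorems \ref{T2} and \ref{T3} give the exact constants in front of
$T^{-2}H^{-4}$ and $T^{-2}H^{-3}$.

The plans are constructed in three steps.
{\it
\begin{enumerate}
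\item Estimate $\vt$ from the observations on $[0,T']$, where $T'=T-\sqrt T$.
\item From time $T'$ on, solve the filter equation and the equations for its
first few derivatives at the estimated value.
\item Stop at the first time after $T$ when these processes enter a small
explicit set.
\end{enumerate}
}

Several ideas used here are known. The conditional error of a filter with
estimated parameters was expressed through $\dot m$ in \cite{AK86},
\cite{H86}. A forecaster who chooses when to predict appears in the theory of
selective prediction \cite{QV19}, \cite{S26}. The relation between the waiting
time for a small set and its capacity is classical, see \cite{A89}. To our
knowledge the sequential minimax problem for an adaptive filter has not been
studied before.

\section{Auxiliary results}

{\bf Three types of models}

The set $\Theta$ is a bounded open interval or rectangle, and $f,a,b$ are
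positive and infinitely differentiable on $\bar\Theta$. For $d=1$ we assume
that $\dot r\neq0$ on $\bar\Theta$. The risk does not depend on the
parametrization, so {\it for $d=1$ we take $r$ itself as the parameter}:
$r(\vt)=\vt$. The model is always supposed to be of one of the following
types. Each type has its exponent $\kappa$.
\begin{description}
\item[$\tC$ (curve).] $d=1$ and $\dot B\ddot B\neq0$ on $\bar\Theta$. Here $\kappa=1/2$.
\item[$\tL$ (line).] $d=1$, $\dot B\neq0$ and $\ddot B\equiv0$. Here $\kappa=2/3$.
\item[$\tP$ (plane).] $d=2$, and the maps $\vt\mapsto(a,r)$ and
$\vt\mapsto(r,B)$ are injective with nonzero Jacobians on $\bar\Theta$. Here
$\kappa=2/3$.
\end{description}
In the cases {\bf F}, {\bf A}, {\bf B} we have, respectively,
\begin{align*}
B=\frac b\sigma\sqrt{\frac{r-a}{r+a}},\qquad
B=\frac{r-\sqrt{r^2-f^2b^2\sigma^{-2}}}{f},\qquad B=\frac{r-a}f .
\end{align*}
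For the first function $\dot B>0>\ddot B$, and for the second
$\dot B<0<\ddot B$. Hence {\bf F} and {\bf A} are of type $\tC$, and {\bf B}
is of type $\tL$. The first and the third formulas also show that {\bf AF} and
{\bf AB} are of type $\tP$.

{\bf Preliminary estimators}

For the rates it is enough to have an estimator $\hat\vt_T\in\bar\Theta$,
based on $(X_s,s\leq T)$, such that
\begin{align}
\label{4}
\sup_{\vt\in\KK}\Ex_\vt|\hat\vt_T-\vt|^{k}\leq C_kT^{-k/2},\qquad k\geq2.
\end{align}
The method of moments of \cite{Kut23a} gives one. We recall the argument for
integer $T$. The increments $x_j=X_j-X_{j-1}$ are centered Gaussian variables.
Their covariances decay exponentially and approach the stationary values
exponentially fast. Hence the statistic
$R_T=T^{-1}(\sum x_j^2,\sum x_jx_{j-1})$ has variance $O(T^{-1})$ and mean
$\Phi(\vt)+O(T^{-1})$, where
\begin{align*}
\Phi_1=\sigma^2+\frac{f^2b^2}{a^3}\left(e^{-a}-1+a\right),\qquad
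\Phi_2=\frac{f^2b^2}{2a^3}\left(1-e^{-a}\right)^2 .
\end{align*}
All moments of Gaussian quadratic polynomials are equivalent, so
$\Ex_\vt|R_T-\Phi(\vt)|^k\leq C_kT^{-k/2}$. The ratio
$(\Phi_1-\sigma^2)/(2\Phi_2)$ depends on $a$ only, with derivative
$2e^{-a}(\sinh a-a)(1-e^{-a})^{-3}>0$. Therefore $(a,r)$ is a smooth function
of $\Phi$, and $|\Phi(\vt)-\Phi(\vt')|\geq c|\vt-\vt'|$. A minimizer of
$|R_T-\Phi(\cdot)|$ on $\bar\Theta$ thus satisfies \eqref{4}.

For the exact constants ($d=1$) we use the maximum likelihood estimator (MLE).
Put $M(\vt,t)=f(\vt)m(\vt,t)$. In our parametrization the Fisher information
is
\begin{align*}
{\rm I}(\vt)=\lim_{T\to\infty}\frac1{\sigma^2T}\int_0^T\dot M(\vt,t)^2\,\dd t
=\frac{\dot a^2}{2a}-\frac{2\dot a}{a+r}+\frac1{2r}>0 .
\end{align*}
Since $\dot r=1$, Theorem 3.1 of \cite{Kut04} (Theorem 1 in \cite{Kut23a})
applies. It states that for the MLE, uniformly on compacts,
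$\sqrt T(\hat\vt_T-\vt)$ converges to ${\cal N}(0,{\rm I}(\vt)^{-1})$ in
distribution and with all moments.

{\bf Likelihood ratio}

The likelihood ratio of $\vt$ with respect to $\vt_0$ on $[0,t]$ is \cite{LS01}
\begin{align}
\label{5}
L(\vt,t)=\exp\left\{\int_0^t\frac{M(\vt,s)-M(\vt_0,s)}{\sigma}\,\dd\bar W_s
-\int_0^t\frac{\left(M(\vt,s)-M(\vt_0,s)\right)^2}{2\sigma^2}\,\dd s\right\},
\end{align}
where $\bar W$ is the innovation Wiener process under $\Pb_{\vt_0}$. The
derivatives of $M(\vt,s)$ in $\vt$ solve stable linear equations, so their
second moments are bounded uniformly in $s,\vt,\vt_0$.

{\bf Derivatives of the filter}

Put $J(\rho,t)=\int_0^te^{-\rho(t-s)}\dd X_s$, so that
$m(\vt,t)=B(\vt)J(r(\vt),t)$. Let $g(\rho)=B(\rho)$ if $d=1$, and $g\equiv1$
if $d=2$. Take nodes $\rho_0,\ldots,\rho_n\in r(\bar\Theta)$, $2\leq n\leq5$,
not necessarily distinct. Denote by $Z_k(t)$ and $\beta_k$ the divided
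differences of the functions $g(\cdot)J(\cdot,t)$ and $g(\cdot)$ at
$\rho_0,\ldots,\rho_k$. For equal nodes these are the Taylor coefficients.
Taking divided differences in $\dd(gJ)=-\rho\,gJ\,\dd t+g\,\dd X_t$, we obtain
\begin{align}
\label{6}
\dd Z_k=-\left(\rho_kZ_k+Z_{k-1}\right)\dd t+\beta_k\,\dd X_t,\qquad
0\leq k\leq n,\qquad Z_{-1}=0.
\end{align}
Thus $S=(Y,Z)$, where $Z=(Z_0,\ldots,Z_n)$, is a linear Gaussian diffusion.
Its drift matrix is triangular, with diagonal $-a,-\rho_0,\ldots,-\rho_n$. We
allow any initial state $x$ and then write $\Ex_x$. The density of $Z(u)$
given $S_0=x$ is denoted by $p_u(x,z)$, and its stationary density by $p(z)$.
Constants and limits in the propositions below are uniform in
$\vt\in\bar\Theta$ and in the nodes.

We need three linear functions of the state:
\begin{align*}
\xi&=Z_1,&\eta&=Z_2-\frac{\beta_2}{\beta_1}Z_1,&\zeta&=Z_3-\frac{\beta_3}{\beta_1}Z_1&&\text{if }d=1,\\
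\xi&=Z_0,&\eta&=Z_1,&\zeta&=Z_2&&\text{if }d=2.
\end{align*}
The martingale part of $\xi_t$ is $\sigma\beta W_t$, where $\beta=\beta_1$ if
$d=1$ and $\beta=1$ if $d=2$. In both cases $|\beta|\geq c$. The processes
$\eta_t,\zeta_t$ are differentiable, with derivatives linear in $S_t$. In
particular, \eqref{6} gives
\begin{align}
\label{7}
\frac{\dd\eta_t}{\dd t}&=v_t+O\left(|\xi_t|+|\eta_t|\right),\qquad
v=\frac{\beta_2}{\beta_1}Z_0,\qquad\left|\frac{\beta_2}{\beta_1}\right|\geq c
&&\text{for type }\tC,\\
\label{8}
\frac{\dd\eta_t}{\dd t}&=-\xi_t-\rho_{3-d}\,\eta_t&&\text{for types }\tL,\tP.
\end{align}
Near the point $\xi=\eta=0$, therefore, $\eta$ moves by $\eps$ in a time of
order
\begin{align*}
\Delta=\eps^{2-2\kappa}.
\end{align*}
That is, $\Delta=\eps$ for type $\tC$ and $\Delta=\eps^{2/3}$ otherwise. We
keep this notation throughout, with $0<\eps\leq1$. Note that
$\eps/\sqrt\Delta=\eps^\kappa$.

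\begin{proposition}
\label{P1}
The process $S$ has the following properties.
\begin{enumerate}
\item For $u\geq1$ the eigenvalues of the covariance matrix of $S_u$ lie in
$[c,C]$, and
\begin{align}
\label{9}
|p_u(x,z)-p(z)|\leq C(1+|x|)\,e^{-cu}.
\end{align}
\item For $u\leq1$ the density of $\xi_u$ is at most $Cu^{-1/2}$, and for some
integer $N\geq1$
\begin{align}
\label{10}
p_u(x,z)\leq Cu^{-N}\exp\left\{-c\,u^{-3}\left(\eta(z)-\Ex_x\eta_u\right)^2\right\}.
\end{align}
For types $\tL,\tP$ the density of $(\xi_u,\eta_u)$ is at most $Cu^{-2}$.
\item For any $t_0\geq0$, any finite stopping time $\tau\geq t_0$ and any
integer $k\geq1$,
\begin{align}
\label{11}
\Ex_x|S_\tau|^{2k}\leq C_k\left(1+|x|^{2k}+\Ex_x(\tau-t_0)\right).
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $|\lambda|=1$, and let ${\cal D}$ be the linear combination of the divided
differences with coefficients $\lambda_0,\ldots,\lambda_n$. The contribution
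of $W$ to the variance of $\lambda^\top Z(u)$ is
$\sigma^2\int_0^u\varphi(s)^2\dd s$, where
$\varphi(s)={\cal D}\left(g(\rho)e^{-\rho s}\right)$. Suppose that
$\varphi^{(j)}(0)=0$ for all $j\leq n$. Then ${\cal D}(gP)=0$ for all
polynomials $P$ of degree at most $n$. As $g>0$, the functions $gP$ take
arbitrary Hermite data at the nodes, which forces $\lambda=0$. By compactness
$\max_{j\leq n}|\varphi^{(j)}(0)|\geq c$, and the Taylor formula gives
${\rm Var}\,\lambda^\top Z(u)\geq cu^{2n+1}$ for $u\leq1$.

Since also ${\rm Var}\,Y_1\geq c$, the covariance matrix of $S_1$ is
nondegenerate. The covariance matrix of $S_u$ increases with $u$. By stability
it converges exponentially fast, and $|\Ex_xS_u|\leq C|x|e^{-cu}$. This proves
the first assertion.

For $u\leq1$ we have ${\rm Var}\,\xi_u\geq cu$, because $|\beta|\geq c$. We
also have ${\rm Var}\,\eta_u\leq Cu^3$, because $\dd\eta_t/\dd t$ is linear in
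$S_t$. Together with the lower bound on the covariance of $Z(u)$ this gives
\eqref{10}. For types $\tL,\tP$, equation \eqref{8} shows that as $u\to0$ the
covariance matrix of $(u^{-1/2}\xi_u,u^{-3/2}\eta_u)$ tends to that of the
nondegenerate vector $\sigma\beta\,(W_1,-\int_0^1W_s\dd s)$. This gives the
bound $Cu^{-2}$.

Finally, let $Q$ be a quadratic Lyapunov function for the drift matrix. The
generator of $S$ applied to $Q^k$ is bounded from above. The It\^o formula on
$[t_0,\tau]$ and the Fatou lemma yield \eqref{11}.
\end{proof}

\section{Waiting times}

We show here that the waiting time for the set
$\{\xi=0,|\eta|\leq\eps,|\zeta|\leq\delta\}$ is of order
$\eps^{-\kappa}\delta^{-1}$. The first proposition says that it cannot be much
shorter.

\begin{proposition}
\label{P2}
Let $S_0$ be a Gaussian, possibly constant, vector with $\Ex|S_0|^2\leq K_0$.
For $t\geq1$, $\Delta\leq\delta\leq1$, $K\geq0$ and $\eta^\circ=0$ we have
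\begin{align*}
\Pb\Bigl(\exists s\in[t,t+1]:\ |\xi_s|\leq\eps,\ |\eta_s-\eta^\circ|\leq\eps,\
|\zeta_s|\leq\delta,\ |S_s|\geq K\Bigr)\leq\frac{C\,\eps^\kappa\delta}{1+K},
\end{align*}
where $C$ depends on $K_0$. If $\delta=1$, the condition on $\zeta_s$ can be
omitted. If $d=1$, then $\zeta$ can be replaced by $Z_0-\beta_0Z_1/\beta_1$.
For type $\tC$ the number $\eta^\circ$ can be arbitrary.
\end{proposition}

\begin{proof}
Cover $[t,t+1]$ by at most $2/\Delta$ intervals $[t_i,t_i+\Delta]$ with
$t_i\geq t$. For one of them put
\begin{align*}
\Xi=\Delta^{-1/2}\sup_{s\leq\Delta}\left(|W_{t_i+s}-W_{t_i}|+|V_{t_i+s}-V_{t_i}|\right),
\qquad F=1+|S_{t_i}|+\Xi .
\end{align*}
By the Gronwall inequality $|S_s|\leq CF$ on this interval. Hence the
oscillation of $\xi$ on it is at most $C\sqrt\Delta F$, and the oscillations
of $\eta,\zeta$ are at most $C\Delta F$.

Suppose that the set in question is visited during the interval. Then the
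oscillation of $\eta$ is at most $C\eps F$. For type $\tC$ this is clear. For
the other types we have $|\xi_s|+|\eta_s|\leq C\sqrt\Delta F$ on the whole
interval, and we use \eqref{8} and $\Delta^{3/2}=\eps$. Thus a visit implies
\begin{align*}
|\xi_{t_i}|\leq C\sqrt\Delta F,\qquad|\eta_{t_i}-\eta^\circ|\leq C\eps F,\qquad
|\zeta_{t_i}|\leq C\delta F,\qquad CF\geq K.
\end{align*}
If moreover $j\leq F<j+1$, then $(\xi_{t_i},\eta_{t_i},\zeta_{t_i})$ lies in a
fixed box of volume $Cj^3\sqrt\Delta\,\eps\delta$, and one of the variables
$\Xi$, $|S_{t_i}|$ is at least $(j-1)/2$. The variable $\Xi$ is independent of
$S_{t_i}$ and has Gaussian tails. The density of $S_{t_i}$ is bounded by
$Ce^{-c|x|^2}$. So this event has probability at most
$Cj^3e^{-cj^2}\sqrt\Delta\,\eps\delta$. It remains to sum over $j\geq K/C-1$
and over the intervals. The argument is the same without $\zeta$, or with the
differentiable process $Z_0-\beta_0Z_1/\beta_1$ in its place.
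\end{proof}

{\bf A Wald type identity}

In the rest of this section all nodes are equal to $\rho$. Let $\Pi$ be the
coordinate hyperplane $\{z:\xi(z)=0\}$, and let $\mu\geq0$, $\mu\not\equiv0$,
be a continuous function on $\Pi$ with compact support. Put
\begin{align*}
\|\mu\|=\int_\Pi\mu\,\dd z,\qquad\bar\mu=\int_\Pi\mu\,p\,\dd z,\qquad
q_u(x)=\int_\Pi\mu(z)\,p_u(x,z)\,\dd z,\qquad U(x)=\int_0^1q_u(x)\,\dd u.
\end{align*}
By Proposition \ref{P1} we have $q_u\leq Cu^{-1/2}\sup\mu$, so $U$ is bounded.
Let $\ell_t$ be the local time of $\xi$ at zero, normalized as the density of
the occupation measure with respect to $\dd t$. The occupation times formula
(\cite{RY99}, Chapter VI) gives
\begin{align*}
\Ex_xA_t=\int_0^tq_u(x)\,\dd u,\qquad\text{where}\quad A_t=\int_0^t\mu(Z(s))\,\dd\ell_s .
\end{align*}

\begin{proposition}
\label{P3}
Let $t_0\geq1$, let $\tau\geq t_0$ be a stopping time, and put
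$D=\Ex_x(\tau-t_0)$. If $D<\infty$, then
\begin{align}
\label{12}
\Ex_xU(S_\tau)-\bar\mu D\leq C\|\mu\|\bigl(1+|x|+\sqrt D\bigr).
\end{align}
If $Z$ does not visit the support of $\mu$ during $[t_0,\tau)$, then
$D<\infty$, and \eqref{12} holds for the absolute value of the left side.
\end{proposition}

\begin{proof}
Suppose first that $\tau\leq t_1-1$ for a constant $t_1$. By the strong Markov
property
\begin{align*}
\int_{t_0}^{t_1}q_u(x)\,\dd u=\Ex_x(A_\tau-A_{t_0})+\Ex_xU(S_\tau)
+\Ex_x\int_1^{t_1-\tau}q_u(S_\tau)\,\dd u.
\end{align*}
Replace $q_u$ by $\bar\mu$ in both integrals. By \eqref{9} and
$\bar\mu\leq C\|\mu\|$ we get
\begin{align*}
\left|\Ex_x(A_\tau-A_{t_0})+\Ex_xU(S_\tau)-\bar\mu D\right|\leq
C\|\mu\|\left(1+|x|+\Ex_x|S_\tau|\right).
\end{align*}
We bound $\Ex_x|S_\tau|$ by \eqref{11}. The difference $A_\tau-A_{t_0}$ is
nonnegative, and it vanishes under the additional assumption.

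For a general $\tau$ we apply this to $\tau\wedge t$ and let $t\to\infty$. Under
the additional assumption the two-sided inequality and the boundedness of $U$
show that $\Ex_x(\tau\wedge t)$ stays bounded, so $D<\infty$.
\end{proof}

{\bf Potential of a small set}

Put $\varsigma={\rm sgn}\,v$ for type $\tC$ and $\varsigma=1$ for the other
types. Introduce the normalized coordinate $y=\varsigma\eta/\eps$ and the
functions
\begin{align}
\label{13}
\mu(z)=\Delta^{-1/2}\,\chi(z)\,\phi(y),\qquad z\in\Pi .
\end{align}
Here $\phi\geq0$ and $\chi\geq0$ are continuous with compact supports, and
$\chi$ is a function of the coordinates on $\Pi$ other than $\eta$. If $d=1$,
we require that $\chi(z)=0$ for $|z_0|<c_0$, with some $c_0>0$. Note that
$\|\mu\|=\eps^\kappa\int\phi\int\chi$. Define also, with $\dot B,\ddot B$ taken
at $\rho$,
\begin{align*}
G\phi(y)&=\int_y^\infty\frac{\phi(y')\,\dd y'}{(y'-y)^{1/2}},&
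w(z_0)&=\sigma\sqrt{\pi\,|\dot B\ddot B\,z_0|}&&\text{for type }\tC,\\
G\phi(y)&=\int_{-\infty}^\infty\frac{\phi(y')\,\dd y'}{|y'-y|^{2/3}},&
w(z_0)&=\frac{6^{1/3}\,\pi\,|\sigma\dot B|^{4/3}}{\sqrt3\;\Gamma(4/3)}&&\text{for type }\tL.
\end{align*}

\begin{proposition}
\label{P4}
For the functions \eqref{13} and all $x$ we have
\begin{align}
\label{14}
U(x)\leq C+C\|\mu\|\left(1+|x|^N\right),
\end{align}
where $C$ depends on $\mu$ only through $\phi$, $\sup\chi$ and $c_0$. Further,
let $d=1$, $n=2$, and let $\chi=\chi(z_0)$, $\phi$ and $K$ be fixed. Then, as
$\eps\to0$,
\begin{align}
\label{15}
U(x)-\frac{\chi(z_0)}{w(z_0)}\,G\phi(y)\longrightarrow0
\end{align}
uniformly over the states with $|\xi|,|\eta|\leq K\eps$, $|z_0|\geq1/K$ and
$|x|\leq K$.
\end{proposition}

\begin{proof}
We have $U(x)=\int_0^{1/\Delta}\Delta\,q_{\Delta s}(x)\,\dd s$ and
$\Delta\,q_{\Delta s}\leq Cs^{-1/2}$. For types $\tL,\tP$ the bound on the
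density of $(\xi_u,\eta_u)$ also gives
$\Delta\,q_{\Delta s}\leq C\sqrt\Delta\,\eps\,(\Delta s)^{-2}=Cs^{-2}$. Hence
$U\leq C$ for these types.

Consider type $\tC$, and suppose first that $|\xi|,|\eta|\leq K\eps$ and
$|z_0|\geq1/K$ at the state $x$. By \eqref{7},
\begin{align*}
\Ex_x\eta_u=vu+O(\eps)+O(u^2|x|),\qquad|v|\geq c.
\end{align*}
Choose a large constant $s_0$ and a small constant $c_1$. For
$s_0\eps\leq u\leq c_1/(1+|x|)$ we then have $|\eta(z)-\Ex_x\eta_u|\geq cu$ on
the support of $\mu$, and \eqref{10} gives $p_u(x,z)\leq Cu^{-N}e^{-c/u}\leq C$
there. For larger $u\leq1$ it gives $p_u(x,z)\leq C(1+|x|)^N$. Therefore
\begin{align}
\label{16}
q_u(x)\leq C\|\mu\|\left(1+|x|^N\right),\qquad s_0\eps\leq u\leq1.
\end{align}
This proves \eqref{14} for such $x$, and in particular when $z$ belongs to the
support of $\mu$. For an arbitrary $x$ let $\tau'$ be the time of the first
visit of $Z$ to this support. Then
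$U(x)=\Ex_xA_1\leq\Ex_x\left[U(S_{\tau'});\tau'\leq1\right]$, and \eqref{14}
follows from \eqref{11} applied to $\tau'\wedge1$.

To prove \eqref{15}, take a sequence $\eps\to0$ along which $\vt$, $\rho$, $x$
converge and $\eta/\eps\to y_0$. Fix $s>0$. By \eqref{7} and \eqref{8}, the
mean and the covariance of the Gaussian vector
$\bigl(\xi_{\Delta s}/\sqrt\Delta,\ \eta_{\Delta s}/\eps,\ Z_0(\Delta s)\bigr)$
converge to those of
\begin{align*}
\bigl(\sigma\beta W_s,\ y_0+vs,\ z_0\bigr)\quad\text{for }\tC,\qquad
\Bigl(\sigma\beta W_s,\ y_0-\sigma\beta\int_0^sW_u\,\dd u,\ z_0\Bigr)\quad\text{for }\tL.
\end{align*}
The quantity $\Delta\,q_{\Delta s}(x)$ is the density of the first component
at zero, multiplied by the conditional expectation of $\chi\phi$ given that
this component is zero. Its limit is therefore
\begin{align*}
\frac{\chi(z_0)\,\phi(\varsigma y_0+|v|s)}{\sigma|\beta|\sqrt{2\pi s}}\quad\text{for }\tC,\qquad
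\frac{\sqrt3\,\chi(z_0)}{\pi\sigma^2\beta^2s^2}\int\phi(y')\,
e^{-6(y'-y_0)^2/(\sigma^2\beta^2s^3)}\,\dd y'\quad\text{for }\tL.
\end{align*}
For type $\tL$ the convergence is dominated by $C\min(s^{-1/2},s^{-2})$. For
type $\tC$ it is dominated on $[0,s_0]$, the limit vanishes for $s>s_0$, and
the rest of the integral is $O(\sqrt\eps)$ by \eqref{16}. We integrate in $s$,
using $\beta=\dot B$, $v=\ddot Bz_0/(2\dot B)$ and
$\int_0^\infty s^{-2}e^{-k/s^3}\dd s=\Gamma(4/3)\,k^{-1/3}$. This gives
\eqref{15}.
\end{proof}

Suppose now that the support of a function \eqref{13} lies in a fixed bounded
set, so that $\bar\mu\geq c\|\mu\|$. Let $\tau$ be the first time $t\geq t_0$
at which $Z(t)$ belongs to a closed set containing this support. Proposition
\ref{P3}, together with \eqref{14} and \eqref{11}, gives
$\|\mu\|D\leq C+C\|\mu\|(1+|x|^N+\sqrt D)$. Hence
\begin{align}
\label{17}
\Ex_x(\tau-t_0)\leq C\left(\|\mu\|^{-1}+1+|x|^N\right).
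\end{align}

\section{Sequential adaptive filter}

For $1\leq H\leq T$ let $\eps_{T,H}$ be the solution of the equation
$\eps^\kappa\min(1,\eps\sqrt T)=H^{-1}$, that is,
\begin{align*}
\eps_{T,H}=\max\left(H^{-1/\kappa},\ \bigl(H\sqrt T\bigr)^{-1/(1+\kappa)}\right).
\end{align*}
Note that $T^{-1}\leq\eps_{T,H}\leq1$.

\begin{theorem}
\label{T1}
Let the model be of type $\tC$, $\tL$ or $\tP$, and let $\KK\subset\Theta$ be
a compact with nonempty interior. There exist positive constants
$c,C,H_0,T_0$ such that for all $T\geq T_0$ and $H_0\leq H\leq T$
\begin{align*}
c\,T^{d-3}\eps_{T,H}^2\leq{\cal R}(T,H,\KK)\leq C\,T^{d-3}\eps_{T,H}^2 .
\end{align*}
\end{theorem}

\begin{proof}
{\it Upper bound.} Let $\hat\vt=\hat\vt_{T'}$ satisfy \eqref{4}, where
$T'=T-\sqrt T$. Solve the equations \eqref{6} for $t\geq T'$, with $n=4$, all
nodes equal to $r(\hat\vt)$, and $Z(T')=0$. For $\eps,\delta\in(0,1]$ define
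\begin{align*}
\tau=\inf\Bigl\{t\geq T:\ \xi_t=0,\ |\eta_t|\leq\eps,\ |\zeta_t|\leq\delta,\
\max_{k\leq4}|Z_k(t)|\leq1\Bigr\},\qquad\bar m=Z_0(\tau).
\end{align*}
Let ${\cal G}$ be the $\sigma$-algebra generated by $(X_s,Y_s,s\leq T')$.
Conditionally on ${\cal G}$, we are in the setting of Section 3 with
$x=(Y_{T'},0)$ and $t_0=\sqrt T$.

In \eqref{13} take a fixed $\phi$ supported in $[-1,1]$. Let $\chi$ be the
product of $\phi(\zeta/\delta)$ and a fixed admissible function of the
remaining coordinates, supported in the unit cube. Then
$\|\mu\|=c\,\eps^\kappa\delta$, and \eqref{17} gives
\begin{align}
\label{18}
\Ex_\vt(\tau-T\,|\,{\cal G})\leq C\left(\eps^{-\kappa}\delta^{-1}+|Y_{T'}|^N\right),\qquad
\Ex_\vt(\tau-T)\leq H_0\,\eps^{-\kappa}\delta^{-1}
\end{align}
with a constant $H_0\geq1$. We choose $\eps=\eps_{T,H/H_0}\leq C\eps_{T,H}$
and $\delta=\min(1,\eps\sqrt T)$. Then the mean delay is at most $H$.

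To study the error, put $h=r(\vt)-r(\hat\vt)$ and add to the system the
component $Z_5$ with the node $\rho_5=r(\vt)$. By the Newton interpolation
formula
\begin{align}
\label{19}
m(\vt,t)=\frac{B(\vt)}{g(r(\vt))}\sum_{k=0}^5h^kZ_k(t)
+e^{-r(\vt)(t-T')}\,m(\vt,T'),\qquad t\geq T'.
\end{align}
At $t=\tau$ the second moment of the last term is at most $Ce^{-c\sqrt T}$.
The variable $h$ is ${\cal G}$-measurable. So \eqref{11}, \eqref{18} and
\eqref{4} give $\Ex_\vt h^{10}Z_5(\tau)^2\leq CT^{-5}H\leq CT^{-4}$.

If $d=1$, the factor before the sum equals $1$. At time $\tau$ we have
$Z_1=0$, $|Z_2|\leq\eps$, $|Z_3|\leq\delta$, $|Z_4|\leq1$. Hence the risk is
at most $C(\eps^2T^{-2}+\delta^2T^{-3}+T^{-4})$.

If $d=2$, then at time $\tau$ we have $Z_0=0$, $|Z_1|\leq\eps$,
$|Z_2|\leq\delta$ and $|Z_3|,|Z_4|\leq1$. Hence the risk is at most
$C(\eps^2T^{-1}+\delta^2T^{-2}+T^{-3})$.

Since $\delta\leq\eps\sqrt T$ and $\eps\geq T^{-1}$, both bounds are at most
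$CT^{d-3}\eps^2$.

{\it Lower bound.} Fix an interior point $\vt_0$ of $\KK$. We choose
$\vt_1,\vt_2,\vt_3\in\KK$ at distance $O(T^{-1/2})$ from $\vt_0$ and put
$\omega_t=\max_j|m(\vt_j,t)-m(\vt_0,t)|$. The process $Z$ now starts from zero
at time $0$.

If $d=1$, take $\vt_j=\rho_j=\vt_0+jT^{-1/2}$, $0\leq j\leq3$. By the
definition of divided differences, $|Z_k(t)|\leq CT^{k/2}\omega_t$ for
$k=1,2,3$.

If $d=2$, put $\rho_j=r(\vt_0)+jT^{-1/2}$. Let $(r,B)$ take the value
$(\rho_j,B(\vt_0))$ at $\vt_j$ for $j\leq2$, and the value
$(\rho_0,B(\vt_0)+T^{-1/2})$ at $\vt_3$. Then
$|Z_0(t)|,|Z_1(t)|\leq C\sqrt T\omega_t$ and $|Z_2(t)|\leq CT\omega_t$.

Write $\eps=\eps_{T,H}$ and let $\gamma\in(0,1)$. In both cases there is a
constant $c_2>0$ such that the inequality
$\omega_t^2\leq c_2\gamma^2T^{d-3}\eps^2$ implies
\begin{align*}
|\xi_t|\leq\gamma\eps,\qquad|\eta_t|\leq\gamma\eps,\qquad|\zeta_t|\leq\eps\sqrt T.
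\end{align*}
We apply Proposition \ref{P2} with $\gamma\eps$ in place of $\eps$, with $K=0$
and with $\delta=\min(1,\eps\sqrt T)$. This is allowed because
$\eps\geq T^{-1}$ implies $\delta\geq\eps^{2/3}$. We obtain
\begin{align*}
\Pb_{\vt_0}\Bigl(\min_{T\leq t\leq T+4H}\omega_t^2\leq c_2\gamma^2T^{d-3}\eps^2\Bigr)
\leq CH(\gamma\eps)^\kappa\delta=C\gamma^\kappa\leq\frac14
\end{align*}
for a small fixed $\gamma$.

Next, $\Ex_{\vt_0}\left(M(\vt_j,s)-M(\vt_0,s)\right)^2\leq C/T$. By \eqref{5}
and the Doob inequality there is $c_3>0$ such that, with
$\Pb_{\vt_0}$-probability at least $3/4$, we have $L(\vt_j,t)\geq c_3$ for all
$j$ and all $t\leq5T$. Finally, any admissible plan satisfies
$\Pb_{\vt_0}(\tau>T+4H)\leq1/4$. The three favorable events thus occur
together with probability at least $1/4$, and
\begin{align*}
\sum_{j=0}^3\Ex_{\vt_j}\bigl(\bar m-m(\vt_j,\tau)\bigr)^2
&\geq\Ex_{\vt_0}\Bigl[\sum_{j=0}^3L(\vt_j,\tau)\bigl(\bar m-m(\vt_j,\tau)\bigr)^2;\ \tau\leq5T\Bigr]\\
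&\geq\frac12\,\Ex_{\vt_0}\Bigl[\omega_\tau^2\,\min_jL(\vt_j,\tau);\ \tau\leq5T\Bigr]
\geq\frac{c_2c_3\gamma^2}{8}\,T^{d-3}\eps^2 .\qedhere
\end{align*}
\end{proof}

\begin{remark}
Let $d=1$ and suppose that estimates are requested at all integer times
$T\geq T_0$. If they are given without delay, the sum of the risks diverges
logarithmically. With a bounded mean delay this sum can be made finite. For
$d=2$ a bounded delay does not change the order $T^{-1}$. In that case our
plan always reports $\bar m=0$: it finds a time at which $m(\vt,\cdot)$ is
very close to zero.
\end{remark}

\section{Asymptotic efficiency}

In this section $d=1$, and the delay $H=H_T$ satisfies
\begin{align}
\label{20}
H\longrightarrow\infty,\qquad H\leq T^\alpha\quad\text{for some }\alpha<\kappa/2 .
\end{align}
We use $Z=(Z_0,Z_1,Z_2)$ with all nodes equal to $\rho$. Introduce an interval
$\II$, two numbers $s_*,k_*$ and two functions $\phi_0,\phi_1$, which vanish
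outside the interior of $\II$:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c|c}
Type & $\II$ & $s_*$ & $k_*$ & $\phi_0(y)$ & $\phi_1(y)$\\ \hline
$\tC$ & $[-1,2]$ & $\frac45$ & $4$ & $\frac1\pi(2-y)^{-1/2}$ & $\frac8{3\pi}(2-y)^{1/2}(1+y)$\\
$\tL$ & $[-1,1]$ & $\frac38$ & $\frac32$ & $\frac1{2\pi}(1-y^2)^{-1/6}$ & $\frac9{10\pi}(1-y^2)^{5/6}$
\end{tabular}
\end{center}
They have the following properties:
\begin{align}
\label{21}
&G\phi_0=1\ \text{ on }\II\setminus\{2\},\qquad\qquad\int\phi_1=(k_*-s_*)\int\phi_0,\\
\label{22}
&G\phi_1(y)\geq(k_*-y^2)_+\ \text{ for all }y,\ \text{ with equality on }\II .
\end{align}
For type $\tC$ the equalities are beta integrals, with $\int\phi_0=2\sqrt3/\pi$
and $\int\phi_1=32\sqrt3/(5\pi)$. If the formula for $\phi_1$ were used on all
of $(-\infty,2)$, we would get $G\phi_1=4-y^2$ on this half-line. The part
that we removed is negative, which gives the inequality.

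For type $\tL$ we use the formula of P\'olya and Szeg\H{o} \cite{PS31},
\begin{align*}
\int_{-1}^1\frac{z^j\,\dd z}{(1-z^2)^{1/6}\,|y-z|^{2/3}}=2\pi\Bigl(\frac{2y}3\Bigr)^j,
\qquad|y|\leq1,\quad j=0,1.
\end{align*}
It gives $G\phi_0=1$ and $(G\phi_1)'=G(\phi_1')=-2y$ on $\II$. Beta integrals
give $G\phi_1(0)=3/2$ and $\int\phi_1/\int\phi_0=9/8$. The function $G\phi_1$
is continuously differentiable, since $\phi_1'\in L^4$ and the kernel is
locally in $L^{4/3}$. It is convex on each side of $\II$. So there it lies
above its tangents at $\pm1$, and hence above the parabola $3/2-y^2$.

Put
\begin{align*}
\Lambda(\vt,\rho)=\int\phi_0(y)\,\dd y\int w(z)\,p(z,0,0)\,\dd z,\qquad
\Lambda(\vt)=\Lambda(\vt,\vt),\qquad
\Sigma(\vt)=\frac{2s_*}{{\rm I}(\vt)^2\,\Lambda(\vt)^{2/\kappa}} .
\end{align*}
These functions are positive and continuous. For $\rho=\vt$ the function $p$
is the stationary Gaussian density of $(m,\dot m,\ddot m/2)$. Explicitly,
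\begin{align*}
\Sigma&=\frac{8}{5\,{\rm I}^2\Lambda^4},&
\Lambda&=2\sigma\sqrt{\frac{3|\dot B\ddot B|}{\pi}}\int|z|^{1/2}p(z,0,0)\,\dd z&&\text{for }\tC,\\
\Sigma&=\frac{3}{4\,{\rm I}^2\Lambda^3},&
\Lambda&=\frac{6^{1/3}\sqrt\pi\;\Gamma(5/6)}{2\sqrt3\;\Gamma(4/3)^2}\,|\sigma\dot B|^{4/3}\int p(z,0,0)\,\dd z&&\text{for }\tL.
\end{align*}

{\bf An optimal stopping problem}

Recall that $y_t=\varsigma_t\eta_t/\eps$. Define the truncated loss
$l_t=\min(y_t^2,k_*)$ if $|\xi_t|\leq\eps$, and $l_t=k_*$ otherwise. Define
also
\begin{align*}
\tau_\eps=\inf\left\{t\geq t_0:\ \xi_t=0,\ y_t\in\II\right\}.
\end{align*}
For type $\tC$ both signs $\varsigma=\pm1$ are allowed when $v=0$, so that the
stopping set is closed.

\begin{proposition}
\label{P5}
Let $\eps\to0$. The following assertions hold uniformly in $t_0\geq1$ and in
the initial vectors $S_0$ of Proposition \ref{P2} with a fixed $K_0$.
\begin{enumerate}
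\item If stopping times $\tau\geq t_0$ satisfy
$\eps^\kappa\Lambda(\vt,\rho)\,\Ex(\tau-t_0)\leq1+o(1)$, then
$\Ex\,l_\tau\geq s_*-o(1)$.
\item We have $\eps^\kappa\Lambda(\vt,\rho)\,\Ex(\tau_\eps-t_0)\to1$ and
$\Ex\,y_{\tau_\eps}^2\to s_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts $D=\Ex(\tau-t_0)\leq C\eps^{-\kappa}$. For $\tau=\tau_\eps$ this
follows from \eqref{17}. Hence, for fixed $\chi$ and $\phi$, the right side of
\eqref{12}, averaged over $S_0$, tends to zero. Consider the event
\begin{align*}
\BB_K=\left\{|\xi_\tau|\leq\eps,\ |\eta_\tau|\leq2\eps\right\}\cap
\left\{|S_\tau|>K\ \text{ or }\ |Z_0(\tau)|<1/K\right\}.
\end{align*}
The probability that $\tau-t_0>\sqrt K\eps^{-\kappa}$ is at most $C/\sqrt K$.
On each earlier unit interval we apply Proposition \ref{P2} twice: once
without $\zeta$, and once with $Z_0-\beta_0Z_1/\beta_1$ and $\delta=2/K$. This
gives
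\begin{align}
\label{23}
\limsup_{\eps\to0}\Pb(\BB_K)\leq C/\sqrt K .
\end{align}
In \eqref{13} take $\chi=w\chi_0$, where $0\leq\chi_0\leq1$ is continuous with
compact support in $\mathbb{R}\setminus\{0\}$. The function $w$ depends on
$\rho$ only through a bounded constant factor, so \eqref{15} applies. Moreover
\begin{align}
\label{24}
\bar\mu=\eps^\kappa\left(\int\phi(y)\,\dd y\int\chi_0(z)\,w(z)\,p(z,0,0)\,\dd z+o(1)\right).
\end{align}

For the first assertion take $\phi=\phi_1$, and $\chi_0(z)=1$ for
$1/K\leq|z|\leq K$. If $l_\tau<k_*$, then $|\xi_\tau|\leq\eps$ and
$|\eta_\tau|\leq2\eps$. So, by \eqref{15} and \eqref{22}, we have
$k_*-l_\tau\leq U(S_\tau)+o(1)$ outside $\BB_K$. Now \eqref{12}, \eqref{24}
and \eqref{21} give
\begin{align*}
k_*-\Ex\,l_\tau\leq\bar\mu D+k_*\Pb(\BB_K)+o(1)\leq k_*-s_*+k_*\Pb(\BB_K)+o(1).
\end{align*}
It remains to use \eqref{23} and let $K\to\infty$.

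For the second assertion put $\tau=\tau_\eps$. Take any sequence $\eps\to0$
along which $\vt$ and $\rho$ converge, $\eps^\kappa\Lambda(\vt,\rho)D$ tends to
a number $\lambda$, and the law of $y_\tau$ tends to a law $Q$ on $\II$. Let
$\phi\geq0$ be continuous and vanish outside $\II$. The second part of
Proposition \ref{P3} gives $\Ex\,U(S_\tau)=\bar\mu D+o(1)$. By \eqref{14} and
\eqref{11}, the contribution of $\BB_K$ to this expectation is at most
$C\,\Pb(\BB_K)+o(1)$, where $C$ depends on $\chi_0$ and $\phi$ but not on $K$.
Using \eqref{15} outside $\BB_K$ and letting $K\to\infty$, we obtain
\begin{align*}
\Ex\left[\chi_0(Z_0(\tau))\,G\phi(y_\tau)\right]=\bar\mu D+o(1).
\end{align*}
The function $G\phi$ is bounded and continuous. We pass to the limit and then
let $\chi_0$ increase to $1$ on $\mathbb{R}\setminus\{0\}$. By \eqref{23} and
\eqref{24},
\begin{align}
\label{25}
\int G\phi\,\dd Q=\lambda\,\frac{\int\phi}{\int\phi_0}.
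\end{align}
By monotone convergence this holds for $\phi=\phi_0$ too.

For type $\tC$ we must check that $Q$ has no atom at the point $2$. Apply
Proposition \ref{P2} without $\zeta$, with $\eta^\circ=\pm2\eps$ and with
$\gamma\eps$ in place of $\eps$. We get
\begin{align*}
\Pb\left(|y_\tau-2|\leq\gamma\right)\leq\Pb\bigl(\tau-t_0>\gamma^{-1/4}\eps^{-1/2}\bigr)
+C\gamma^{-1/4}\eps^{-1/2}(\gamma\eps)^{1/2}\leq C\gamma^{1/4},
\end{align*}
so $Q(\{2\})=0$. Now \eqref{25} with $\phi=\phi_0$ gives $\lambda=1$. With
$\phi=\phi_1$ it gives $k_*-\int y^2\,\dd Q=k_*-s_*$.
\end{proof}

{\bf Lower bound}

\begin{theorem}
\label{T2}
Let the model be of type $\tC$ or $\tL$, and let \eqref{20} hold. Then for any
interval $\KK_\nu=[\vt_0-\nu,\vt_0+\nu]\subset\Theta$, $\nu>0$,
\begin{align*}
\liminf_{T\to\infty}\ T^2H^{2/\kappa}\,{\cal R}(T,H,\KK_\nu)\geq\Sigma(\vt_0).
\end{align*}
\end{theorem}

\begin{proof}
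Put $\rho=\vt_0$, ${\rm I}={\rm I}(\vt_0)$,
$\eps=(\Lambda(\vt_0)H)^{-1/\kappa}$ and $T_1=T+\sqrt T$. The process $Z$
starts from zero at time $0$. For a large integer $K$ consider the finite set
of parameters
\begin{align*}
\vt_u=\vt_0+uT^{-1/2},\qquad u\in\UU=\left\{j/K:\ j\in\mathbb{Z},\ |j|\leq K^2\right\}.
\end{align*}
Take an admissible plan for each $T$. Below $o_P(1)$ refers to each of the
measures $\Pb_{\vt_u}$. Note that
$\Pb_{\vt_u}(\tau>T_1)\leq H/\sqrt T\to0$.

On $\{\tau\leq T_1\}$ let ${\cal V}$ be the variance of the function
$u\mapsto T\eps^{-1}m(\vt_u,\tau)$ under the weights proportional to
$L(\vt_u,\tau)$. Put ${\cal V}=0$ otherwise. The posterior mean minimizes the
posterior risk, so
\begin{align}
\label{26}
\frac{T^2}{\eps^2}\max_{u\in\UU}\Ex_{\vt_u}\bigl(\bar m-m(\vt_u,\tau)\bigr)^2
\geq\frac1{|\UU|}\sum_{u\in\UU}\Ex_{\vt_u}{\cal V}.
\end{align}

We first describe the weights. In \eqref{5} we have
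$M(\vt_u,s)-M(\vt_0,s)=uT^{-1/2}\dot M(\vt_0,s)+O(T^{-1})$ in $L^2$. Hence,
under $\Pb_{\vt_0}$ and uniformly in $t\in[T,T_1]$,
\begin{align*}
\ln L(\vt_u,t)={\rm I}\,u\hat u-\frac{{\rm I}u^2}2+o_P(1),\qquad
\hat u=\frac1{{\rm I}\sigma\sqrt T}\int_0^T\dot M(\vt_0,s)\,\dd\bar W_s
\Longrightarrow{\cal N}(0,{\rm I}^{-1}).
\end{align*}
By contiguity the same expansion holds under each $\Pb_{\vt_u}$, and there
$\hat u\Longrightarrow{\cal N}(u,{\rm I}^{-1})$. Thus the weights are
proportional to $e^{-{\rm I}(u-\hat u)^2/2}(1+o_P(1))$.

Next, by the Newton formula,
\begin{align*}
\frac T\eps\bigl(m(\vt_u,\tau)-Z_0(\tau)\bigr)=\alpha_1u+\alpha_2u^2+\frac{u^3Z_3(\tau)}{\eps\sqrt T},
\qquad\alpha_1=\frac{\sqrt TZ_1(\tau)}\eps,\quad\alpha_2=\frac{Z_2(\tau)}\eps,
\end{align*}
where $Z_3$ has the node $\rho_3=\vt_u$. The last term is $o_P(1)$. Indeed,
$\eps\sqrt T\geq cT^{1/2-\alpha/\kappa}$, while by \eqref{11} the moment of
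order $2k$ of $Z_3(\tau)$ is at most $C_kT$ for every $k$.

Under the law ${\cal N}(\hat u,{\rm I}^{-1})$ the variance of
$\alpha_1u+\alpha_2u^2$ equals
\begin{align*}
{\cal V}_0={\rm I}^{-1}\left(\alpha_1+2\hat u\alpha_2\right)^2+2\,{\rm I}^{-2}\alpha_2^2 .
\end{align*}
Suppose that $|\hat u|\leq K-\sqrt K$. As $K\to\infty$, the covariance matrix
of $\left(u-\hat u,(u-\hat u)^2\right)$ under the weights
$e^{-{\rm I}(u-\hat u)^2/2}$ on $\UU$ tends to
${\rm diag}({\rm I}^{-1},2{\rm I}^{-2})$, uniformly in such $\hat u$. So for
any $\gamma\in(0,1)$ and all large fixed $K$ we have, on the event
$\{|\hat u|\leq K-\sqrt K,\ \tau\leq T_1\}$,
\begin{align*}
\sqrt{\cal V}\geq(1-o_P(1))\sqrt{(1-\gamma){\cal V}_0}-o_P(1).
\end{align*}
On the same event ${\cal V}_0\geq2\,{\rm I}^{-2}l_\tau-o(1)$. This is obvious
if ${\cal V}_0\geq2\,{\rm I}^{-2}k_*$. Otherwise $\alpha_1$ and $\alpha_2$ are
bounded by a constant depending on $K$. Then $\xi_\tau=O(\eps/\sqrt T)$ and
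$y_\tau^2=\alpha_2^2+o(1)$, so that $l_\tau\leq\alpha_2^2+o(1)$.

Since $\eps^\kappa\Lambda(\vt_u,\vt_0)H\to1$, the first part of Proposition
\ref{P5} applies under $\Pb_{\vt_u}$, with $t_0=T$. As $l_\tau\leq k_*$, we
obtain
\begin{align*}
\liminf_{T\to\infty}\Ex_{\vt_u}{\cal V}\geq\frac{2(1-\gamma)}{{\rm I}^2}
\left[s_*-k_*\,\Pb\left(|{\cal N}(u,{\rm I}^{-1})|>K-\sqrt K\right)\right].
\end{align*}
The average of the last probability over $u\in\UU$ tends to zero as
$K\to\infty$. We substitute this in \eqref{26}, let $K\to\infty$, and then let
$\gamma\to0$.
\end{proof}

{\bf Efficient plan}

Theorem \ref{T2} justifies the following definition. A family of plans is
{\it asymptotically efficient} if, uniformly on compact subsets of $\Theta$,
\begin{align*}
H^{-1}\,\Ex_\vt(\tau-T)\longrightarrow1,\qquad
T^2H^{2/\kappa}\,\Ex_\vt\bigl(\bar m-m(\vt,\tau)\bigr)^2\longrightarrow\Sigma(\vt).
\end{align*}
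Let $\hat\vt$ be the MLE based on the observations on $[0,T']$. Solve the
three equations \eqref{6} for $t\geq T'$, with all nodes equal to $\hat\vt$
and $Z(T')=0$. Put $\eps=(\Lambda(\hat\vt)H)^{-1/\kappa}$ and
\begin{align*}
\tau^\star=\inf\left\{t\geq T:\ Z_1(t)=0,\ \ \varsigma_tZ_2(t)\in\eps\,\II\right\},\qquad
m^\star=Z_0(\tau^\star)+\frac{Z_2(\tau^\star)}{T\,{\rm I}(\hat\vt)} .
\end{align*}
Here $\varsigma_t=1$ for type $\tL$, and $\varsigma_t$ is the sign of
$\dot B(\hat\vt)\ddot B(\hat\vt)Z_0(t)$ for type $\tC$.

\begin{theorem}
\label{T3}
Under the conditions of Theorem \ref{T2} the plan $(\tau^\star,m^\star)$ is
asymptotically efficient. Moreover the bound of Theorem \ref{T2} is sharp:
\begin{align*}
\lim_{\nu\to0}\ \limsup_{T\to\infty}\ T^2H^{2/\kappa}\,{\cal R}(T,H,\KK_\nu)=\Sigma(\vt_0).
\end{align*}
\end{theorem}

\begin{proof}
All limits below are uniform on compacts. We condition on the $\sigma$-algebra
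${\cal G}$ from the proof of Theorem \ref{T1}. The initial state $(Y_{T'},0)$
is bounded in probability, and $\Lambda(\vt,\hat\vt)/\Lambda(\hat\vt)\to1$ in
probability. By the second part of Proposition \ref{P5},
\begin{align*}
H^{-1}\,\Ex_\vt(\tau^\star-T\,|\,{\cal G})\longrightarrow1,\qquad
\eps^{-2}\,\Ex_\vt\left(Z_2(\tau^\star)^2\,|\,{\cal G}\right)\longrightarrow s_*
\end{align*}
in probability. The second expression is at most $4$. By \eqref{17} the first
is at most $C(1+|Y_{T'}|^N)$, so the mean delay is equivalent to $H$.

Put $h=\vt-\hat\vt$ and add the component $Z_3$ with the node $\vt$. As in
\eqref{19},
\begin{align*}
m(\vt,\tau^\star)-m^\star=Z_2(\tau^\star)\Bigl(h^2-\frac1{T\,{\rm I}(\hat\vt)}\Bigr)
+h^3Z_3(\tau^\star)+e^{-r(\vt)(\tau^\star-T')}\,m(\vt,T').
\end{align*}
The second moment of the last term is at most $Ce^{-c\sqrt T}$. By \eqref{11}
and \eqref{4} we have $\Ex_\vt h^6Z_3(\tau^\star)^2\leq C_kT^{-3}H^{1/k}$ for
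every $k$. For large $k$ this is $o(T^{-2}H^{-2/\kappa})$, by \eqref{20}. The
second moment of the first term, multiplied by $T^2H^{2/\kappa}$, equals
\begin{align*}
\Ex_\vt\left[\Bigl(Th^2-\frac1{{\rm I}(\hat\vt)}\Bigr)^2\Lambda(\hat\vt)^{-2/\kappa}\,
\frac{\Ex_\vt\left(Z_2(\tau^\star)^2\,|\,{\cal G}\right)}{\eps^2}\right]
\longrightarrow\frac2{{\rm I}(\vt)^2}\,\Lambda(\vt)^{-2/\kappa}\,s_*=\Sigma(\vt),
\end{align*}
because all moments of the MLE converge. This proves the efficiency.

For $\gamma\in(0,1)$, the plan constructed with $(1-\gamma)H$ in place of $H$
is admissible on $\KK_\nu$ for large $T$. So the upper limit in the statement
is at most $(1-\gamma)^{-2/\kappa}\max_{\KK_\nu}\Sigma$. We let $\gamma\to0$
and $\nu\to0$, and use Theorem \ref{T2}.
\end{proof}

{\bf Case B}

Here ${\rm I}=1/(2r)$, $\dot B=1/f$, and
$\dd\dot m=-r\,\dot m\,\dd t+\sigma f^{-1}\dd\bar W_t$. The stationary
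covariance matrix of $(\dot m,\ddot m/2)$ has determinant
$\sigma^4/(16f^4r^4)$. Hence $\int p(z,0,0)\,\dd z=2f^2r^2/(\pi\sigma^2)$, and
the risk of the efficient plan is equivalent to
\begin{align*}
\frac{(3\pi)^{3/2}\,\Gamma(4/3)^6}{2\,\Gamma(5/6)^3}\;\frac{\sigma^2}{f^2r^4\,T^2H^3}
\approx\frac{5.10\;\sigma^2}{f^2r^4\,T^2H^3}.
\end{align*}
For comparison, the risk of the efficient filter at the fixed time $T$ is
equivalent to $\sigma^2/(f^2T)$.

\begin{remark}
The exponents have a probabilistic meaning, which was not used in the proofs.
Observed only at the zeros of $\xi$, the process $\eta$ looks locally like a
stable process. For type $\tC$ this process is monotone, of index $1/2$, which
explains the asymmetric interval $[-1,2]$. For types $\tL,\tP$ it is
symmetric, of index $1/3$ (see \cite{BY87}). The operator $G$ is, up to a
constant, the potential of this process. The number $\kappa$ is one minus its
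index, and $\Lambda\eps^\kappa$ plays the role of the capacity of the stopping
set.
\end{remark}

\begin{remark}
The exact constant is obtained only for $d=1$ and under the condition
\eqref{20}. For bounded $H$, for longer delays and for $d=2$ we have proved
only the order of the risk. We do not know the smallest possible value of
$H_0$.
\end{remark}

\end{document}
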